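\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Learning Optimal Schedules for Remote State Estimation over Unknown Stationary Ergodic Channels: Guarantees and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sensor scheduling with costly or rate-constrained communication when the law of the packet losses is unknown. Wu, Ren, Jia, Johansson and Shi showed that one sensor can learn its optimal schedule if the losses are independent and identically distributed. We allow stationary ergodic losses, observed only through acknowledgments, and several sensors sharing an average budget. We assume a moment condition on the outages that exceeds the necessary stability condition by a margin, which is fixed in advance but may be arbitrarily small. Our schedulers then do as well in the long run, almost surely, as the best causal policy that knows the channel law. The same holds in expectation for costly communication, and for constrained communication if the channel mixes polynomially or no plant has spectral radius above one. The margin is automatic for finite-state hidden Markov channels and for plants of spectral radius at most one. In general it cannot be removed: for a single sensor, a policy that is optimal on every stationary ergodic channel with finite optimal cost exists if and only if the spectral radius is at most one. The results are asymptotic and give no convergence rate.
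\end{abstract}

\section{Introduction}
A wireless sensor that reports to a remote estimator spends energy and bandwidth on every packet. The best moments to transmit depend on the channel, whose behavior is seldom known at deployment. Fading and periodic interference give the losses memory, so even the form of a suitable channel model may be in doubt.

Earlier work can be grouped by what it assumes about the channel. When the channel law is known, structural results are available for Bernoulli losses~\cite{leong} and for hidden Markov losses~\cite{hmm}. Wu et al.~\cite{wu} treated a Bernoulli channel whose success probability $r_s$ is unknown, under the stability condition $\rho^2(A)(1-r_s)<1$. Their main results~\cite[Theorems 3--5]{wu} state that structured $Q$-learning, a two-time-scale variant and a plug-in rule converge to the optimum of a costly or a constrained communication problem. Bounded regret has since been obtained for an episodic version of the costly problem with truncated ages and independent losses~\cite{abd}. Learning has also been studied for hybrid channels~\cite{dutta}, for throughput over Markov channels~\cite{ornee}, and for age of information over nonstationary channels~\cite{wang}. In~\cite{tripathi}, a single source with bounded time-varying costs competes with the best fixed threshold. To our knowledge, no existing result attains the optimum over all causal policies for a general ergodic channel and an unbounded estimation error.

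We take up both problems of~\cite{wu} without a channel model. The contributions are the following.
\begin{enumerate}
\item We give schedulers that are almost surely optimal on every stationary ergodic channel satisfying a moment condition with a prescribed margin (Theorems~\ref{th:one} and~\ref{th:two}). Several sensors with correlated links may share the average budget. For finite-state hidden Markov channels the condition is exactly the stability condition (Corollary~\ref{co:fs}), and for Bernoulli channels it is that of~\cite{wu}. Markov channels and multiple sensors are the two extensions proposed in the conclusion of~\cite{wu}.
\item We show that the margin is needed. For one sensor with $\rho(A)>1$, any policy that is optimal on all periodic channels has unbounded average error on some ergodic channel with finite optimal cost (Theorem~\ref{th:conv}). This yields a dichotomy at $\rho(A)=1$ (Corollary~\ref{co:dich}). For the constrained problem, optimality in expectation requires a further hypothesis, which also cannot simply be dropped (Theorem~\ref{th:mean}).
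\end{enumerate}

Two lines of research supply our tools. The first concerns decisions under an unknown ergodic law, with full observations~\cite{algoet} and with constraints and bounded losses~\cite{uziel}; see~\cite{farias} for finite-order controlled processes. Our counterexamples follow the diagonal style of~\cite{ryabko,shields}. The second line is online learning for individual sequences. From it we take blocking for costs with memory~\cite{merhav} and exponential weights with occasional queries~\cite{cls}. Our price update is a dual iteration as in~\cite{wu,neely}, and its feasibility proof uses a strictly feasible comparison policy as in~\cite{castiglioni}.

These tools do not by themselves handle an unstable plant, for which one missed opportunity before a long outage multiplies an already large error. We control this effect by a guard that only adds transmissions. The same effect drives the impossibility results.

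Section~II states the problems. Section~III collects facts about a known channel, and Section~IV contains the learning results. Section~V gives an example and Section~VI concludes. The appendix contains the proofs.

\emph{Notations}: We write $\rho(X)$ for the spectral radius, $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, and $[x]_I$ for projection onto an interval $I$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. The constant $K$ may change from line to line and depends only on the plants and the budget. Uniformly integrable is abbreviated u.i.

\section{Problem Setup}
\subsection{System Model}
Sensor $i\in\{1,\dots,N\}$ observes the plant
\[
x_i(k+1)=A_ix_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).
\]
The initial states and the white noises are independent and Gaussian. The covariance of $w_i$ is $\Sigma_i\succeq0$ and that of $v_i$ is positive definite. As in~\cite{wu}, $(A_i,C_i)$ is detectable, $(A_i,\Sigma_i^{1/2})$ is stabilizable, and the sensor sends the estimate of a steady-state Kalman filter with error covariance $\overline P_i$. If the last delivered estimate has age $t$, the remote mean square error is
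\[
c_i(t)=\Tr\Big(A_i^t\overline P_i(A_i^\top)^t+\sum_{u<t}A_i^u\Sigma_i(A_i^\top)^u\Big).
\]
This is nondecreasing because $\overline P_i\preceq A_i\overline P_iA_i^\top+\Sigma_i$. Put $\rho_i=\rho(A_i)$.

\begin{lemma}\label{le:growth}
There is an integer $d_i\ge0$ with $1+c_i(t)\asymp(1+t)^{d_i}\max\{1,\rho_i\}^{2t}$. Here $d_i=0$ if $\rho_i<1$, and $d_i\ge1$ if $\rho_i=1$.
\end{lemma}

A \emph{channel} is a stationary ergodic process $s(k)\in\{0,1\}^N$, $k\in\mathbb Z$, independent of the plants, with $\Pr(s_i(0)=1)>0$ for all $i$. Slot $k$ is \emph{good} for sensor $i$ if $s_i(k)=1$. The action $a_i(k)=1$ denotes a transmission. The ages satisfy $\tau_i(0)=0$ and
\[
\tau_i(k+1)=\begin{cases}0,&\text{if }a_i(k)s_i(k)=1,\\ \tau_i(k)+1,&\text{otherwise.}\end{cases}
\]
A \emph{policy} chooses $a(k)\in\{0,1\}^N$ from the earlier actions, the earlier acknowledgments $a_i(t)s_i(t)$ of all sensors, and independent private randomness. An idle sensor observes nothing about its link. Sensors may transmit simultaneously; collisions are not modeled.

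A channel is \emph{finite-state} if $s(k)$ is a function of the state of a stationary irreducible finite Markov chain. This covers Bernoulli, Gilbert--Elliott and finite hidden Markov channels. It also covers \emph{periodic} channels, which are periodic sequences with a uniformly random phase.

\subsection{Performance Metrics and Problem Formulation}
Let $e(k)=\sum_ic_i(\tau_i(k))$ and $r(k)=\sum_ia_i(k)$. Their averages over $0\le k<T$ are $\bar e_T$ and $\bar r_T$.

\begin{problem}[Costly Communication]
For a price $\lambda>0$, attain $J_1^\star=\inf\limsup_T\E[\bar e_T+\lambda\bar r_T]$.
\end{problem}
\begin{problem}[Constrained Communication]
For a budget $0<b<N$, attain $J_2^\star=\inf\{\limsup_T\E\bar e_T:\ \limsup_T\E\bar r_T\le b\}$.
\end{problem}

Problem~1 is written in the form of the Markov decision problem in~\cite{wu}. Both infima range over all policies, including those designed for the true channel law. A policy is \emph{mean optimal} on a channel if it attains the infimum. It is \emph{pathwise optimal} if, almost surely, $\limsup_T(\bar e_T+\lambda\bar r_T)\le J_1^\star$ in Problem~1, or $\limsup_T\bar e_T\le J_2^\star$ and $\limsup_T\bar r_T\le b$ in Problem~2.

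The length of the current outage is $\sigma_i(k)=\min\{t\ge0:s_i(k-1-t)=1\}$, which is almost surely finite. We call a channel \emph{stabilizing} if
\[
\mu:=\sum_i\E\,c_i(\sigma_i(0))<\infty .
\]
Every policy has $\tau_i(k)\ge\sigma_i(k)\wedge k$, so both optimal values are infinite when $\mu=\infty$. Both are finite otherwise, by Lemma~\ref{le:ceiling} below. For one Bernoulli link, Lemma~\ref{le:growth} shows that $\mu<\infty$ is equivalent to $\rho^2(A)(1-r_s)<1$.

Fix a \emph{margin} $\psi:\mathbb N\to\mathbb N$ that is nondecreasing, unbounded and $o(t)$, with $1\le\psi(t)\le t$ for $t\ge1$. It may grow arbitrarily slowly. Our moment condition is
\begin{equation}
\E\,c_i\big(\sigma_i(0)+\psi(\sigma_i(0))\big)<\infty\quad\text{for all }i.\tag{M}
\end{equation}
The schedulers use $\psi$, but no bound on these expectations.

\begin{lemma}\label{le:auto}
A stabilizing channel satisfies (M) if it is finite-state, or if $\rho_i\le1$ for all $i$.
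\end{lemma}

\section{Optimal Scheduling with Known Channel Law}
Threshold policies need not be optimal once the channel has memory (Section~V). We replace them by finite-horizon policies and show how to concatenate these safely.

\subsection{Costly Communication}
A \emph{plan} of length $n$ is a deterministic policy for $n$ slots. The set $\Pi_n$ of plans is finite. Define
\[
V_n(\lambda)=\min_{\pi\in\Pi_n}\E^\pi[\bar e_n+\lambda\bar r_n],\qquad V(\lambda)=\liminf_{n\to\infty}V_n(\lambda).
\]
On a stabilizing channel, $0\le V(\lambda)\le\mu+N\lambda$ and $V$ is $N$-Lipschitz on $[0,\infty)$. Over $T$ slots any policy is a mixture of plans, so
\begin{equation}\label{eq:lower}
\liminf_T\E[\bar e_T+\lambda\bar r_T]\ge V(\lambda)\quad\text{for every policy.}
\end{equation}

Running a plan from zero ages on a block of $n$ consecutive slots defines \emph{virtual} actions $\tilde a_i(k)$ and ages $\tilde\tau_i(k)$. In its \emph{guarded execution at level} $L\ge1$, sensor $i$ transmits in slot $k$ exactly when at least one of the following holds:
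\begin{enumerate}
\item $\tilde a_i(k)=1$;
\item sensor $i$ has had no delivery so far in this block;
\item its true age satisfies $\tau_i(k)\ge\psi(L)$.
\end{enumerate}
Since $a_i\ge\tilde a_i$, all acknowledgments needed for the virtual run are available. Put $\bar c(L)=\sum_ic_i(2L)$ and $n(L)=\lceil L^2(1+\bar c(L))\rceil$. With $\sigma_i=\sigma_i(k)$, let
\[
Z_L(k)=\sum_i\Big[\frac5{\sqrt{\psi(L)}}+\ind\{\sigma_i\ge\sqrt{\psi(L)}\}+c_i(\sigma_i+\psi(\sigma_i))\ind\{\sigma_i\ge L\}\Big].
\]
This process is stationary and nonincreasing in $L$. Under (M) it is integrable, and $\E Z_L(0)\to0$ as $L\to\infty$.

\begin{lemma}[Cost of the guard]\label{le:guard}
Suppose that $n\ge n(L)$ and that $\tau_i\le\psi(L)+\sigma_i$ for all $i$ at the start of the block. Guarded execution preserves this inequality. On every channel path, with sums over the block,
\begin{align}
\sum_ke(k)&\le\sum_{k,i}c_i(\tilde\tau_i(k)\wedge2L)+\sum_kZ_L(k),\label{eq:ge}\\
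\sum_kr(k)&\le\sum_{k,i}\tilde a_i(k)+\sum_kZ_L(k).\label{eq:gr}
\end{align}
\end{lemma}

The true cost is thus at most a bounded virtual cost plus a remainder that does not depend on the plan.

\subsection{Constrained Communication}
Inequality~\eqref{eq:lower} gives weak duality:
\begin{equation}\label{eq:weak}
D^\star:=\sup_{\lambda\ge0}\,[V(\lambda)-\lambda b]\le J_2^\star .
\end{equation}
The next lemma bounds the relevant prices in terms of $\mu$ alone.

\begin{lemma}[Price ceiling]\label{le:ceiling}
On a stabilizing channel, $J_1^\star$ and $J_2^\star$ are finite. There is a nondecreasing $\Phi:[1,\infty)\to[1,\infty)$, determined by the plants and $b$, such that $\mu\le x$ and $\lambda\ge\Phi(x)$ imply $V(\lambda)\le\lambda b$. If $\rho_i\le1$ for all $i$, then $\Phi(x)\le Kx$.
\end{lemma}

\section{Optimal Scheduling with Unknown Channel Law}
Transmitting throughout a block reveals the channel on that block, and hence the virtual cost of every plan. Such a probe never harms the estimate. We probe a vanishing fraction of the blocks at random.

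\subsection{Problem 1 with Plan Learning}
Choose positive integers $L_1\le L_2\le\cdots$ tending to infinity so slowly that $|\Pi_{n_j}|=O(\log j)$, where $n_j=n(L_j)$. Then $L_j$, $\bar c(L_j)$ and $n_j$ are also $O(\log j)$. Divide time into epochs $I_1,I_2,\dots$, where $I_j$ consists of $j$ blocks of length $n_j$. The times $T_j=|I_1|+\dots+|I_j|$ satisfy
\begin{equation}\label{eq:times}
T_j\ge j^2/2,\qquad T_j/T_{j-1}\to1 .
\end{equation}

At the start of epoch $j$ a price $\lambda_j\ge0$ is chosen from past data, subject to a deterministic bound $O(\log j)$. For Problem~1 we take $\lambda_j=\lambda$. The loss of $\pi\in\Pi_{n_j}$ on block $t$ of the epoch is
\[
\ell_t(\pi)=\frac1{n_j}\sum_{k\text{ in block }t}\ \sum_i\big[c_i(\tilde\tau_i(k)\wedge2L_j)+\lambda_j\tilde a_i(k)\big].
\]
It lies in $[0,B_j]$, where $B_j=1+\bar c(L_j)+N\lambda_j$.

\textbf{Plan learning.} Start each epoch with the uniform distribution $q_1$ on $\Pi_{n_j}$. In block $t=1,\dots,j$, toss an independent coin $\chi_t$ with $\Pr(\chi_t=1)=j^{-1/4}$.
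\begin{enumerate}
\item If $\chi_t=1$, execute the plan $\pi_t$ in which all sensors always transmit. Then set $q_{t+1}(\pi)\propto q_t(\pi)\exp(-j^{-1/2}\ell_t(\pi)/B_j)$.
\item If $\chi_t=0$, draw $\pi_t$ from $q_t$, execute it with the guard at level $L_j$, and set $q_{t+1}=q_t$.
\end{enumerate}

The excess cost of epoch $j$ is
\[
\delta_j=\Big(\frac1{|I_j|}\sum_{k\in I_j}[e(k)+\lambda_jr(k)]-V(\lambda_j)\Big)^+ .
\]

\begin{lemma}\label{le:key}
Assume (M), and let $\Delta_j=T_j^{-1}\sum_{l\le j}|I_l|\delta_l$. Then $\Delta_j\to0$ almost surely on the event $\{\sup_l\lambda_l<\infty\}$. If the family $\{\lambda_l\}$ is u.i., then $\E\Delta_j\to0$.
\end{lemma}

\begin{theorem}[Costly communication]\label{th:one}
On every channel satisfying (M), plan learning with $\lambda_j=\lambda$ is both mean optimal and pathwise optimal for Problem~1. Moreover, $\bar e_T+\lambda\bar r_T\to J_1^\star=V(\lambda)$ in $L^1$.
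\end{theorem}

\subsection{Problem 2 with Price Learning}
We now adjust the price between epochs. An ergodic channel can have very long atypical stretches, during which an unrestricted price would grow too large. We therefore learn a ceiling from the probes.

Let $u(k)$ be the number of slots that precede $k$ in its block. In a probed block, $\sigma_i(k)\wedge u(k)$ is observed. Set $\lambda_1=0$ and, after epoch $j$, compute
\begin{align}
\hat\mu_j&=\frac1{T_j}\sum_{l\le j}l^{1/4}\sum_{k\in I_l\text{ probed}}\ \sum_ic_i\big(\sigma_i(k)\wedge u(k)\wedge2L_l\big),\label{eq:muhat}\\
\Lambda_j&=\min\{L_j,\ \Phi(\hat\mu_j+1)+1\},\\
\lambda_{j+1}&=\big[\lambda_j+j^{-3/2}G_j\big]_{[0,\Lambda_j]},\qquad G_j=\sum_{k\in I_j}(r(k)-b).\label{eq:price}
\end{align}

A channel \emph{mixes polynomially} if its strong mixing coefficients satisfy $\alpha(t)=O(t^{-\kappa})$ for some $\kappa>0$. The scheduler does not use $\kappa$.

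\begin{theorem}[Constrained communication]\label{th:two}
On every channel satisfying (M), $J_2^\star=D^\star$, and plan learning with \eqref{eq:muhat}--\eqref{eq:price} is pathwise optimal for Problem~2. It is also mean optimal if, in addition, the channel mixes polynomially or $\rho_i\le1$ for all $i$.
\end{theorem}

\begin{corollary}\label{co:fs}
On every stabilizing finite-state channel, both schedulers are pathwise optimal. The first is mean optimal, and so is the second if the chain is aperiodic. If the $s(k)$ are independent, then almost surely $\bar e_T+\lambda\bar r_T\to J_1^\star$ under the first scheduler and $\bar e_T\to J_2^\star$ under the second.
\end{corollary}

Neither the number of hidden states nor the transition probabilities need to be known. The last assertion contains the convergence of the average error in~\cite[Theorem 5]{wu}.

\begin{remark}
A general channel has no finite $Q$-table, so our conclusions concern the attained cost and rate. The levels $L_j$ grow very slowly. The schedulers establish what can be learned, and we do not claim that they are faster than those of~\cite{wu} on a Bernoulli channel.
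\end{remark}

\subsection{Limits of Learning for Problem 1 and Problem 2}
In this subsection $N=1$. The first result shows that (M) cannot be weakened to $\mu<\infty$.

\begin{theorem}\label{th:conv}
Let $\rho(A)>1$ and consider either problem. Suppose that a policy is mean optimal or pathwise optimal on every periodic channel. Then there is a stabilizing channel on which this policy has $\limsup_T\bar e_T=\infty$ almost surely and $\limsup_T\E\bar e_T=\infty$.
\end{theorem}

The reason is that an optimal policy must stop transmitting in slots that it has learned to be bad. The channel can make one such slot good and follow it with a long outage. A policy that uses the slot pays roughly the sum of two outage costs, whereas the learner pays roughly their product.

Lemma~\ref{le:auto} and Theorems~\ref{th:one}--\ref{th:conv} together give the following.

\begin{corollary}[Dichotomy]\label{co:dich}
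Let $N=1$. For either problem and either notion of optimality, a single policy that is optimal on all stabilizing channels exists if and only if $\rho(A)\le1$.
\end{corollary}

The additional hypothesis in the last sentence of Theorem~\ref{th:two} cannot be omitted either.

\begin{theorem}\label{th:mean}
Let $\rho(A)>1$ and $0<b<1$. Suppose that a policy satisfies $\limsup_T\E\bar r_T\le b$ on every stabilizing finite-state channel. Then it has $\limsup_T\E\bar e_T=\infty$ on some channel satisfying (M).
\end{theorem}

\section{Numerical Example}
The following example is computed exactly. Take one scalar plant with $A=2$, $C=1$, $\Sigma=1$ and measurement noise variance $5/4$. Then $\overline P=1$, and $c(0),\dots,c(5)$ equal $1,5,21,85,341,1365$. Let $b=1/3$. Let the channel have period six, with good positions $0$ and $2$. A policy that finds the phase and then uses exactly the good slots meets the budget, so $J_2^\star=\mu=59/3$. By Corollary~\ref{co:fs}, our second scheduler attains this value pathwise.

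The policies of~\cite[Theorem 2]{wu} randomize between two adjacent age thresholds. If both thresholds are at most $3$, such a policy eventually transmits in each period at positions $2,5,0$ or at positions $4,5,0$, so its rate is at least $1/2$. If it mixes thresholds $3$ and $4$, it eventually uses positions $5$ and $0$ always and position $4$ with positive probability, so its rate exceeds $1/3$. A feasible policy of this form therefore never transmits below age $4$. Its deliveries are then at least six slots apart, and its average error is at least $\frac16\sum_{t\le5}c(t)=303$. This is more than fifteen times the optimum.

\section{Conclusion}
Under the moment condition (M), both scheduling problems can be solved pathwise without a model of the stationary ergodic channel. For a single sensor, the margin in (M) can be dispensed with exactly when $\rho(A)\le1$. Convergence rates for hidden Markov channels, and limits on the number of simultaneous transmissions, are not treated here.

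\section*{Appendix}

\subsection{Proof of Lemma~\ref{le:growth}}
Drop the index $i$. Let $\nu$ be the state dimension, $B=\Sigma^{1/2}$ and $S(t)=\sum_{u\le t}\|A^u\|^2$. Clearly $1+c(t)\le KS(t)$.

By stabilizability, $\mathbb R^\nu$ is the sum of the reachable subspace of $(A,B)$ and the stable invariant subspace of $A$. Decomposing each basis vector accordingly gives, for some $0<\beta<1$,
\[
\|A^u\|^2\le K\sum_{l<\nu}\|A^{u+l}B\|_F^2+K\beta^u .
\]
Hence $S(t+\nu)\le KS(t)\le K(1+c(t+\nu))$, and so $1+c\asymp S$. If $\rho<1$, then $S$ is bounded. Otherwise the Jordan form gives $\|A^u\|\asymp(1+u)^{d'}\rho^u$ for an integer $d'\ge0$. Summing gives $d=2d'+1$ for $\rho=1$ and $d=2d'$ for $\rho>1$.

\subsection{Proof of Lemma~\ref{le:auto}}
If $\rho_i\le1$, Lemma~\ref{le:growth} gives $c_i(2t)\le K(1+c_i(t))$, and (M) for sensor $i$ follows from $\psi(t)\le t$.

Now let $\rho_i>1$ and let the channel be finite-state. We may assume that some state has $s_i=0$. Restrict the transition matrix and the stationary distribution to these states, and call the results $Q$ and $p$. For $t\ge1$ we have $\Pr(\sigma_i\ge t)=p^\top Q^{t-1}\ind$. Since $\E\rho_i^{2\sigma_i}<\infty$, we get $\rho_i^{2t}p^\top Q^{t-1}\ind\to0$. All entries of $p$ are positive, so $(\rho_i^2Q)^t\to0$, that is, $\rho_i^2\rho(Q)<1$. As $c_i(t+\psi(t))=\rho_i^{2t}e^{o(t)}$, condition (M) follows.

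\subsection{Proof of Lemma~\ref{le:guard}}
Fix a sensor, drop its index, and put $M=\psi(L)\le L$. In a bad slot, both $\tau$ and $\sigma$ increase by one. In a good slot, either $\tau\ge M$ and a delivery occurs, or the next age is at most $M$. Thus $\tau\le M+\sigma$ is preserved.

Call a slot $k$ \emph{ordinary} if $\sigma(k)<L$ and $k$ is not among the first $L$ slots of the block. A good slot of the block then precedes $k$, and by the second guard rule the first such slot produced a delivery. From that delivery on, $a\ge\tilde a$ implies $\tau\le\tilde\tau$. Hence $\tau(k)\le\tilde\tau(k)\wedge2L$ in ordinary slots.

A slot with $\sigma\ge L$ costs at most $c(\sigma+\psi(\sigma))$. There are at most $L$ other nonordinary slots, and they cost at most $Lc(2L)\le n/L\le n/\sqrt M$ in total. This proves~\eqref{eq:ge}.

An added transmission occurs in one of the first $L\le n/\sqrt M$ slots, or in a slot with $\sigma\ge\sqrt M$, or in an ordinary slot with $M\le\tau<M+\sqrt M$. The last range contains at most $2\sqrt M$ integers. Two visits of the age to any one of them are more than $M$ slots apart, so each is visited at most $2n/M$ times. The last kind therefore contributes at most $4n/\sqrt M$ transmissions, which proves~\eqref{eq:gr}.

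\subsection{Proof of Lemma~\ref{le:ceiling}}
Let $x\ge\max\{\mu,1\}$. A sensor with $\rho_i<1$ stays silent, at bounded cost. For any other sensor, let $m_i$ be the least positive integer with $c_i(m_i)\ge4Nx/b$. Put $\theta_i=\lceil4N/b\rceil m_i$, and transmit exactly when $\tau_i\ge\theta_i$.

As in the preceding proof, $\tau_i\le\theta_i+\sigma_i$, and each age in $[\theta_i,\theta_i+m_i)$ is visited at most $T/\theta_i$ times in the first $T$ slots. By Markov's inequality, the expected rate of the sensor is at most
\[
m_i/\theta_i+\Pr(\sigma_i\ge m_i)\le b/(2N).
\]
By Lemma~\ref{le:growth}, its expected error is at most $\E c_i(\theta_i+\sigma_i)\le K(1+c_i(\theta_i))x$. If $\rho_i=1$, we use instead the bound $c_i(2\theta_i)+\E c_i(2\sigma_i)\le Kx$, which follows from polynomial growth and the minimality of $m_i$.

Let $H(x)$ be the sum of these error bounds. It is nondecreasing, and it is at most $Kx$ if all $\rho_i\le1$. The policy just described shows that both optimal values are finite and that $V(\lambda)\le H(x)+\lambda b/2$. Take $\Phi(x)=1+2H(x)/b$.

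\subsection{Proof of Lemma~\ref{le:key}}
\subsubsection{Regret within an epoch}
Let $R_j=j^{-1}\big(\sum_t\ell_t(\pi_t)-\min_\pi\sum_t\ell_t(\pi)\big)^+$. We show that $R_j\to0$ almost surely and in $L^1$.

Condition on the entire channel path and on the earlier epochs. Virtual runs start from zero ages, so the functions $x_t=\ell_t/B_j\in[0,1]$ are now fixed. So is a minimizer $\pi^\circ$ of $\sum_tx_t$. For any $j$ loss vectors with entries in $[0,1]$, exponential weights with step $\eta$ on a finite set $\Pi$ has regret at most $\eta^{-1}\ln|\Pi|+\eta j/8$~\cite[Theorem 2.2]{cl}. Apply this to the vectors $\chi_tx_t$. With $y_t=\sum_\pi q_t(\pi)x_t(\pi)-x_t(\pi^\circ)$, it gives
\[
\sum_t\chi_ty_t\le\sqrt j\,(\ln|\Pi_{n_j}|+1).
\]
The variable $x_t(\pi_t)-x_t(\pi^\circ)-j^{1/4}\chi_ty_t$ has absolute value at most $2j^{1/4}$. Its mean given the preceding blocks is at most $j^{-1/4}$. By the Azuma--Hoeffding inequality, its sum over $t$ exceeds $j^{3/4}+j^{7/8}$ with probability at most $\exp(-j^{1/4}/8)$. Outside that event,
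\[
R_j\le B_j\big[j^{-1/4}(\ln|\Pi_{n_j}|+2)+j^{-1/8}\big].
\]
Always $R_j\le B_j=O(\log j)$. The $L^1$ convergence follows, and the Borel--Cantelli lemma gives the almost sure convergence.

The initial ages are zero and the levels are nondecreasing. A probe is also a guarded execution, so Lemma~\ref{le:guard} applies to every block. Therefore
\begin{equation}\label{eq:epoch}
\sum_{k\in I_j}[e(k)+\lambda_jr(k)]\le n_j\min_\pi\sum_t\ell_t(\pi)+|I_j|R_j+(1+\lambda_j)\sum_{k\in I_j}Z_{L_j}(k).
\end{equation}

\subsubsection{Comparison plans}
Fix an integer $\Lambda\ge1$ and $\varepsilon>0$. Let $\Gamma$ be a finite $\varepsilon$-dense subset of $[0,\Lambda]$, and choose $L$ with $(1+\Lambda)\E Z_L(0)\le\varepsilon$. For each $\gamma\in\Gamma$ choose a length $m=m_\gamma\ge n(L)$ and a plan $\pi_\gamma\in\Pi_m$ whose expected average cost at price $\gamma$ is at most $V(\gamma)+\varepsilon$. Let $W_\gamma(k)$ be its average virtual cost at that price on slots $k,\dots,k+m-1$, without truncation of the ages. This is a bounded stationary ergodic process with mean $\overline W_\gamma\le V(\gamma)+\varepsilon$.

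Let $j$ be large, with $\lambda_j\le\Lambda$, and pick $\gamma$ within $\varepsilon$ of $\lambda_j$. For $0\le\phi<m$ define a plan in $\Pi_{n_j}$ as follows. All sensors transmit in the first $\phi$ slots. Then $\pi_\gamma$ is executed with the guard at level $L$ on as many consecutive sub-blocks of length $m$ as fit. All sensors transmit in the remaining slots.

Lemma~\ref{le:guard} applies within the virtual run of this plan. A sub-block starting at $k$ costs, at price $\gamma$, at most $mW_\gamma(k)$ plus the sum of $(1+\Lambda)Z_L$ over the sub-block. Fewer than $2m$ slots lie outside the sub-blocks, and each has truncated cost at most $\bar c(L_j)+N\Lambda=o(n_j)$. Each slot starts a sub-block for at most one $\phi$. Averaging over $\phi$, and changing the price from $\gamma$ to $\lambda_j$, gives
\[
n_j\min_\pi\sum_t\ell_t(\pi)\le\sum_{k\in I_j}\big[W_\gamma(k)+(1+\Lambda)Z_L(k)\big]+(N\varepsilon+o(1))|I_j|,
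\]
where $o(1)$ is deterministic. Combine this with~\eqref{eq:epoch}, $Z_{L_j}\le Z_L$ and $V(\gamma)\le V(\lambda_j)+N\varepsilon$ to obtain
\begin{align}
|I_j|\delta_j\le{}&|I_j|\big(R_j+(2N+1)\varepsilon+o(1)\big)+2(1+\Lambda)\sum_{k\in I_j}Z_L(k)\nonumber\\
&+\sum_{\gamma\in\Gamma}\Big|\sum_{k\in I_j}(W_\gamma(k)-\overline W_\gamma)\Big|.\label{eq:delta}
\end{align}

\subsubsection{Almost sure convergence}
Fix $\gamma$ and let $U_h(k)=h^{-1}\sum_{u<h}(W_\gamma(k+u)-\overline W_\gamma)$. Then
\[
\Big|\sum_{k\in I_l}(W_\gamma(k)-\overline W_\gamma)\Big|\le\sum_{k\in I_l}|U_h(k)|+2h\|W_\gamma\|_\infty .
\]
Sum over $l\le j$ and divide by $T_j$. By Birkhoff's theorem and $j/T_j\to0$, the upper limit is almost surely at most $\E|U_h(0)|$. This tends to zero as $h\to\infty$, by the mean ergodic theorem. So the last term of~\eqref{eq:delta} contributes nothing to $\limsup_j\Delta_j$.

Applying Birkhoff's theorem to $Z_L$ now gives $\limsup_j\Delta_j\le(2N+3)\varepsilon$ almost surely on $\{\sup_l\lambda_l\le\Lambda\}$. Let $\varepsilon\to0$ along a sequence and take the union over $\Lambda$. This proves the first claim. The same argument shows that
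\[
\Delta_j^\Lambda:=T_j^{-1}\sum_{l\le j}|I_l|\delta_l\ind\{\lambda_l\le\Lambda\}\to0\quad\text{almost surely.}
\]

\subsubsection{Convergence in mean}
Use~\eqref{eq:ge}, compare with the plan that always transmits, and note that $r(k)\le N$. This gives
\[
\delta_j\le R_j+2N\lambda_j+\frac1{|I_j|}\sum_{k\in I_j}\Big[\sum_ic_i(\sigma_i(k))+Z_1(k)\Big].
\]
Convex combinations of a u.i.\ family are u.i. Thus, if $\{\lambda_j\}$ is u.i., so are $\{\delta_j\}$ and $\{\Delta_j^\Lambda\}$, and $\E\Delta_j^\Lambda\to0$. Finally,
\[
\E[\Delta_j-\Delta_j^\Lambda]\le\sup_l\E[\delta_l\ind\{\lambda_l>\Lambda\}].
\]
The right side tends to zero as $\Lambda\to\infty$, because $\sup_l\Pr(\lambda_l>\Lambda)\to0$.

\subsection{Proof of Theorem~\ref{th:one}}
Write $X_T=\bar e_T+\lambda\bar r_T$. For $T_{j-1}<T\le T_j$ we have $X_T\le(T_j/T_{j-1})(V(\lambda)+\Delta_j)$. By~\eqref{eq:times} and Lemma~\ref{le:key}, $(X_T-V(\lambda))^+\to0$ almost surely and in $L^1$. With~\eqref{eq:lower}, this gives $J_1^\star=V(\lambda)$ and both optimality claims. Convergence in $L^1$ follows from $|x|=2x^+-x$.

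\subsection{Proof of Theorem~\ref{th:two}}
\subsubsection{The ceiling}
Given the channel, the mean of $\hat\mu_j$ is
\[
\mu_j=\frac1{T_j}\sum_{l\le j}\sum_{k\in I_l}\sum_ic_i\big(\sigma_i(k)\wedge u(k)\wedge2L_l\big).
\]
The coins are independent, so
\begin{equation}\label{eq:var}
\E(\hat\mu_j-\mu_j)^2\le T_j^{-2}\sum_{l\le j}l^{5/4}\big(n_l\bar c(L_l)\big)^2=O(j^{-3/2}).
\end{equation}
This is summable, and hence $\hat\mu_j-\mu_j\to0$ almost surely. Birkhoff's theorem gives $\limsup_j\mu_j\le\mu$. For fixed $h$, the slots with $u(k)<h$ have density zero, so $\liminf_j\mu_j\ge\sum_i\E c_i(\sigma_i(0)\wedge h)$. Letting $h\to\infty$ shows that $\hat\mu_j\to\mu$ almost surely.

Put $\lambda^\circ=\Phi(\max\{\mu,1\})\ge1$. Almost surely, for all large $j$,
\begin{equation}\label{eq:ceil}
\lambda^\circ+1\le\Lambda_j\le\Phi(\mu+2)+1 .
\end{equation}
The prices are thus almost surely bounded, and $\Delta_j\to0$ almost surely by Lemma~\ref{le:key}.

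\subsubsection{The error}
By the definition of $\delta_l$,
\begin{equation}\label{eq:lag}
\sum_{k\in I_l}e(k)+\lambda_lG_l\le|I_l|\big(V(\lambda_l)-\lambda_lb+\delta_l\big).
\end{equation}
The interval in~\eqref{eq:price} contains zero, so $\lambda_{l+1}^2\le(\lambda_l+l^{-3/2}G_l)^2$. Equivalently,
\[
-2\lambda_lG_l\le l^{3/2}(\lambda_l^2-\lambda_{l+1}^2)+l^{-3/2}G_l^2 .
\]
We have $\lambda_l\le L_l=O(\log l)$ and $|G_l|\le N|I_l|=O(l\log l)$. Summation by parts therefore bounds $-\sum_{l\le j}\lambda_lG_l$ by a deterministic quantity $O(j^{3/2}\log^2j)=o(T_j)$. Summing~\eqref{eq:lag} gives
\begin{equation}\label{eq:err}
\bar e_{T_j}\le D^\star+\Delta_j+o(1).
\end{equation}
By~\eqref{eq:times} and~\eqref{eq:weak}, $\limsup_T\bar e_T\le D^\star\le J_2^\star$ almost surely.

\subsubsection{The rate}
Put $h_l=\lambda_l\wedge(\lambda^\circ+1)$. Take $l$ so large that~\eqref{eq:ceil} holds and $l^{-3/2}|G_l|\le1$. We claim that
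\begin{equation}\label{eq:rate}
G_l\le l^{3/2}(h_{l+1}-h_l)+|I_l|\delta_l .
\end{equation}
If $\lambda_l<\lambda^\circ$, then $\lambda_l+l^{-3/2}G_l\le\lambda^\circ+1\le\Lambda_l$, so $h_{l+1}\ge h_l+l^{-3/2}G_l$. If $\lambda_l\ge\lambda^\circ$, then~\eqref{eq:lag} and Lemma~\ref{le:ceiling} give $G_l^+\le|I_l|\delta_l$, while~\eqref{eq:price} gives $h_{l+1}\ge h_l+l^{-3/2}(G_l\wedge0)$. In both cases~\eqref{eq:rate} follows.

Summing by parts, $\sum_{l\le j}G_l$ is at most $j^{3/2}(\lambda^\circ+1)+T_j\Delta_j$ plus a finite random constant. Hence $\limsup_T\bar r_T\le b$ almost surely. Since $\bar r_T\le N$, also $\limsup_T\E\bar r_T\le b$.

\subsubsection{Mean optimality and duality}
If $\{\Lambda_j\}$ is u.i., then Lemma~\ref{le:key} and~\eqref{eq:err} give $\limsup_T\E\bar e_T\le D^\star$, so the scheduler is mean optimal. This applies to the variant that uses the constant $\mu$ in place of $\hat\mu_j$, for which the two preceding steps are unchanged. That variant is a policy, so $J_2^\star=D^\star$ under (M) alone. It remains to prove uniform integrability in the two stated cases.

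Suppose that all $\rho_i\le1$. Then $\Lambda_j\le K(1+\hat\mu_j)$. The variables $\hat\mu_j$ are nonnegative, converge almost surely to $\mu$, and have mean at most $\mu$. By the lemmas of Fatou and Scheff\'e they converge in $L^1$, and so they are u.i.

Suppose that the channel mixes polynomially. Then $\mu_j$ is at most the average over $k<T_j$ of $Y(k)=\sum_ic_i(\sigma_i(k)\wedge2L_j)$. This variable has mean at most $\mu$, is bounded by $O(\log j)$, and depends on $2L_j$ consecutive slots. Bounded variables $X,X'$ determined by parts of the channel at distance $t$ satisfy $|\mathrm{Cov}(X,X')|\le4\|X\|_\infty\|X'\|_\infty\alpha(t)$~\cite{ibragimov}. The average thus has variance $O(j^{-\kappa'})$ for some $\kappa'\in(0,1)$. With~\eqref{eq:var}, Chebyshev's inequality gives $\Pr(\hat\mu_j>\mu+1)=O(j^{-\kappa'})$. Therefore
\[
\E\big[\Lambda_j\ind\{\Lambda_j>\Phi(\mu+2)+1\}\big]\le L_j\,O(j^{-\kappa'})\to0,
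\]
and $\{\Lambda_j\}$ is u.i.

\subsection{Proof of Corollary~\ref{co:fs}}
Irreducible aperiodic finite chains mix geometrically. So the first two assertions follow from Lemma~\ref{le:auto} and Theorems~\ref{th:one} and~\ref{th:two}.

Let the $s(k)$ be independent and consider any policy. Cut time into blocks of length $n$, and recompute the cost with the ages reset to zero at the start of each block. The new block costs are bounded and do not exceed the true ones. Given the past and the private randomness, the actions in a block form a plan that faces a fresh channel. The conditional mean of the new block cost is therefore at least $nV_n(\lambda)$.

The strong law for bounded martingale differences gives $\liminf_T(\bar e_T+\lambda\bar r_T)\ge V_n(\lambda)$ almost surely. As $n$ is arbitrary, the lower limit is at least $V(\lambda)$, which settles Problem~1. For Problem~2, use $\limsup_T\bar r_T\le b$ and take the supremum over rational $\lambda\ge0$ to get $\liminf_T\bar e_T\ge D^\star=J_2^\star$.

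\subsection{Proof of Theorem~\ref{th:conv}}
For Problem~1, set $b=1/2$ in this proof. Let $\mathcal Z$ be the set of periodic binary sequences whose density of ones exceeds $b$. We identify a sequence $z$ with its periodic channel and write $\mu(z)$ for its value of $\mu$. Periods need not be minimal.

We have $c(1)>c(0)$, since otherwise $A\overline PA^\top+\Sigma=\overline P$ and $c$ would be constant. Lemma~\ref{le:growth} then gives, for $t\ge1$ and $u\ge0$,
\begin{equation}\label{eq:exp}
\sum_{l\le t}c(l)\le Kc(t),\qquad c(t+u)\ge K^{-1}\rho^{2u}c(t).
\end{equation}

\subsubsection{Optimal policies rarely use bad slots}
We claim that for every $z\in\mathcal Z$,
\begin{equation}\label{eq:waste}
\omega_T(z):=\frac1T\,\E\sum_{k<T}a(k)(1-s(k))\to0 .
\end{equation}

We first reduce Problem~2 to Problem~1. With $\lambda'=c(1)-c(0)$, every policy satisfies
\[
c(\tau(k+1))+\lambda'a(k)\ge c\big(\sigma(k+1)\wedge(k+1)\big)+\lambda's(k).
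\]
The density of ones exceeds $b$, so $V(\lambda')-\lambda'b>\mu\ge V(0)$. By continuity and Lemma~\ref{le:ceiling}, the supremum in~\eqref{eq:weak} is attained at some $\lambda>0$. Theorem~\ref{th:two} gives $J_2^\star+\lambda b=V(\lambda)$. On $z$, the policy is thus optimal for Problem~1 at this price, in the same sense.

Let $p$ be a period of $z$. Fix any phase and any action sequence of length $T$, and consider the following plan. It transmits for $p$ slots, which reveals the channel. It continues until the channel reaches the fixed phase, and then for $p$ more slots. After that it copies the correspondingly shifted action sequence, omitting transmissions in bad slots. Its initial part costs at most $3p(c(p)+\lambda)$, and afterwards its ages do not exceed those of the copied sequence. Its expected total cost is at least $TV_T(\lambda)$. Hence, on every sample path of every policy,
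\[
\bar e_T+\lambda\bar r_T\ge V_T(\lambda)-\frac{3p(c(p)+\lambda)}T+\frac\lambda T\sum_{k<T}a(k)(1-s(k)).
\]
By Theorem~\ref{th:one}, $\liminf_TV_T(\lambda)=J_1^\star$. So mean optimality gives~\eqref{eq:waste} directly, and pathwise optimality gives it by bounded convergence.

\subsubsection{One perturbation}
Let $z\in\mathcal Z$ have period $p$ and density of ones above $b+\varepsilon$, where $\varepsilon>0$. We construct $z'$, with a period $p'\ge1/\varepsilon$ divisible by $p$, such that
\begin{enumerate}
\item[(a)] $z'$ and $z$ differ on a set of density at most $\varepsilon$;
\item[(b)] $\mu(z')\le\mu(z)+\varepsilon$;
\item[(c)] on $z'$, the policy has $\Pr(\bar e_{p'}\ge1/\varepsilon)\ge1-\varepsilon$.
\end{enumerate}
Note that overwriting a stretch by a word that begins and ends with $1$ does not lengthen any outage outside the stretch.

Choose a large integer $M$, to be specified in terms of $\varepsilon$ and the plant only. Take a multiple $p_1$ of $p$. Obtain $z_1$ from $z$ by writing $1\,0^M1$ in positions $0,\dots,M+1$ modulo $p_1$. For $p_1$ large, this changes a set of density at most $\varepsilon/2$ and raises $\mu$ by at most $\varepsilon/2$. In particular $z_1\in\mathcal Z$.

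For $L\ge M$, obtain $z'$ from $z_1$ by writing $1\,0^{M-1}1\,0^L1$ in positions $0,\dots,M+L+1$ modulo $p'$. Only positions $M,\dots,M+L+1$ can change. By~\eqref{eq:exp}, the sum of $c(\sigma)$ over a period rises by at most $K_0c(L)$, where $K_0$ depends only on the plant. Let $p'$ be the least multiple of $p_1$ with $p'\ge2K_0c(L)/\varepsilon$. Then (b) holds. As $L\to\infty$ we have $L/p'\to0$, which gives (a), and eventually $p'\le3K_0c(L)/\varepsilon$.

On $z'$, let $U$ be the first nonnegative slot whose position is $M$ modulo $p'$. It is uniform on $\{0,\dots,p'-1\}$. The event $F=\{M\le U\le p'-L-2\}$ has probability tending to one as $L\to\infty$. On $F$, slots $0,\dots,U-1$ agree with the same shift of $z_1$, so $a(U)$ has the same conditional law under both sequences. Under $z_1$, a given slot has position $M$ modulo $p_1$ with probability $1/p_1$, and that position is bad. Hence, by~\eqref{eq:waste},
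\[
\Pr\big(F\cap\{a(U)=1\}\big)\le p_1\,\omega_{p'}(z_1)\to0\qquad(L\to\infty).
\]
On $F\cap\{a(U)=0\}$ there is no delivery in slots $U-M+1,\dots,U+L$. Then $\tau(U+L+1)\ge M+L$, and~\eqref{eq:exp} gives
\[
\bar e_{p'}\ge c(M+L)/p'\ge\varepsilon\rho^{2M}/(3KK_0).
\]
Choose $M$ so that the right side is at least $1/\varepsilon$. Then (c) holds for large $L$.

\subsubsection{The limit channel}
Start from $z^{(0)}\equiv1$ and $\varepsilon_1=(1-b)/4$. Obtain $z^{(m)}$, with period $p^{(m)}$, by perturbing $z^{(m-1)}$ with $\varepsilon=\varepsilon_m$. Then set $\varepsilon_{m+1}=\varepsilon_m/(2p^{(m)})$. Since $\sum_m\varepsilon_m\le(1-b)/2$, the density requirement holds at every step.

Let $\xi=(\xi_m)$ have the Haar law on the inverse limit of the groups $\mathbb Z/p^{(m)}\mathbb Z$. Addition of $1$ is ergodic on this compact group, because $1$ generates a dense subgroup. The process $s^{(m)}(k)=z^{(m)}(\xi_m+k)$ is the periodic channel $z^{(m)}$. By (a) and the Borel--Cantelli lemma, $s^{(m)}(k)$ is almost surely eventually constant in $m$. Call the limit $s(k)$.

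The process $s$ is a factor of an ergodic system and has positive density of ones, so it is a channel. Fatou's lemma and (b) give $\mu\le c(0)+\sum_m\varepsilon_m$, so it is stabilizing. The processes $s$ and $s^{(m)}$ differ in the first $p^{(m)}$ slots with probability at most $p^{(m)}\sum_{l>m}\varepsilon_l\le\varepsilon_m$. By (c), on the channel $s$,
\[
\Pr\big(\bar e_{p^{(m)}}\ge1/\varepsilon_m\big)\ge1-2\varepsilon_m .
\]
This gives the claim in expectation, and the Borel--Cantelli lemma gives the almost sure claim.

\subsection{Proof of Theorem~\ref{th:mean}}
Put $\beta=(1-b)/8$. For an integer $m\ge1/\beta$, let channel $m$ be the stationary renewal channel whose gaps between good slots are uniform on $\{1,\dots,m\}$. Its outage length is a Markov chain on $\{0,\dots,m-1\}$ with stationary law
\[
g_m(u)=\frac{2(m-u)}{m(m+1)}\le\frac2m .
\]
Thus $\Pr(\sigma(k)<\beta m)\le(1-b)/2$. The policy meets the budget on this channel, so the time average of $\Pr(a(k)=0,\ \sigma(k)\ge\beta m)$ has lower limit at least $(1-b)/2$.

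Given the past and $a(k)$, with probability at least $m^{-2}$ slot $k$ is good and the next $m-1$ slots are bad. If also $k\ge m$, $a(k)=0$ and $\sigma(k)\ge\beta m$, then $\tau(k+m)\ge(1+\beta)m$. So there is a horizon $H_m\ge m$ such that, on channel $m$,
\[
\E\bar e_{H_m}\ge\frac{1-b}{4m^2}\,c(\lceil(1+\beta)m\rceil).
\]

Define probability weights $p_m\propto[m^2c(m+\psi(m))]^{-1}$ and $\nu_m\propto p_mg_m(0)/H_m$. Consider a Markov chain on pairs $(m,u)$ in which $u$ moves as the outage length of channel $m$. Whenever $u$ jumps to zero, with probability $1/(2H_m)$ the label $m$ is redrawn from $\nu$. The chain is irreducible. The law $p_mg_m(u)$ is stationary, because the flows into and out of each label balance. Declaring slot $k$ good when $u$ is zero at time $k+1$ therefore defines a stationary ergodic channel. It satisfies (M) by the choice of $p_m$.

Generate the redraw decisions by independent coins, one per slot. With probability at least $p_m/2$, the initial label is $m$ and none of the first $H_m$ coins calls for a redraw. Given this event, the first $H_m$ slots have the law of channel $m$. Hence, on the combined channel,
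\[
\E\bar e_{H_m}\ge\frac{(1-b)p_m}{8m^2}\,c(\lceil(1+\beta)m\rceil).
\]
By Lemma~\ref{le:growth} and $\psi(m)=o(m)$, the right side equals $\rho^{2\beta m+o(m)}$, which tends to infinity.

\end{document}
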